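\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\MSE}{\mathrm{MSE}}
\newcommand{\Bin}{\mathrm{Bin}}
\begin{document}

\title{\bf The worst-case efficiency of ranked set estimators of the mean past lifetime in finite samples}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The empirical estimator of the mean past lifetime (MPL) is known to be asymptotically at least as efficient in balanced ranked set sampling (RSS) as in simple random sampling (SRS). This article determines how much of that guarantee survives in finite samples. Efficiency is measured by mean square error against the empirical SRS estimator, and both empirical estimators are set to zero when no event has occurred. We find the exact worst-case efficiency of the empirical RSS estimator for every set size and every number $m$ of cycles. For all distributions and all consistent rankings, the efficiency is at least $\max\{0.4848\ldots,\sqrt{1-1/m}\}$, and the constant $0.4848\ldots$ cannot be raised by any estimator. We also show that at no sample size is there an RSS estimator that is at least as good as the SRS estimator for all distributions and rankings. The best possible guarantee is $1-m^{-1+o(1)}$, uniformly in the set size.
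\end{abstract}

\section{Introduction}\label{Sec1}
For a lifetime $X\geq0$ with distribution function $F$, and a time $t>0$ with $q=F(t)>0$, the mean past lifetime (MPL) is
\[
K(t)=\E(t-X\mid X\leq t).
\]
Its empirical estimator from observations $X_1,\ldots,X_n$ is
\begin{equation}\label{est}
\frac1N\sum_{i=1}^n(t-X_i)\mathbb{I}(X_i\leq t),\qquad N=\sum_{i=1}^n\mathbb{I}(X_i\leq t),
\end{equation}
with the value $0$ when $N=0$. Under simple random sampling (SRS) we denote it by $K_{SRS}$. It was studied by \cite{Asadi} and \cite{Parvardeh}.

In the ranked set sampling (RSS) design of \cite{McIntyre}, sets of $k$ units are ranked by judgement and one unit from each set is measured. A balanced sample with $m$ cycles consists of $n=mk$ independent observations, $m$ from each of the judgement distributions $F_{[1]},\ldots,F_{[k]}$. Throughout, $k\geq2$ and $m\geq1$. The ranking is \textit{consistent} if
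\begin{equation}\label{cons}
F=\frac1k\sum_{r=1}^kF_{[r]}.
\end{equation}
By a \textit{ranking rule} we mean a procedure that assigns the ranks $1,\ldots,k$ to $k$ independent units from $F$, with probabilities that may depend on their values. Every ranking rule is consistent \citep{Presnell}. The converse is false, since (\ref{cons}) also covers stratified sampling, so we treat both classes.

The efficiency of RSS has a long history. For the population mean, \cite{Takahasi} showed that RSS is never worse than SRS, at any sample size. For the distribution function, asymptotic comparisons were made by \cite{Huang} and \cite{Dumbgen}, and the mean residual life was treated by \cite{Z19}. The closest work to ours is \cite{Z21}, who applied (\ref{est}) to a ranked set sample; we denote their estimator by $K_{RSS}$. They gave its exact mean and variance, and proved that under (\ref{cons}) its asymptotic efficiency relative to $K_{SRS}$ is at least one. In their simulations with three distributions, the finite sample efficiency was also at least one. Bounds on the harm that stratification can do are known for linear estimators, for scrambled nets \citep{Owen} and for finite populations \citep{Klaassen}. They do not apply to the ratio (\ref{est}), and we know of no distribution-free finite sample bound on its relative efficiency.

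In Section \ref{Sec2}, we bound the mean square error of $K_{RSS}$. In Section \ref{Sec31}, we find its exact worst-case efficiency, which is always below one and always above $0.4848$. In Section \ref{Sec32}, we prove that no other estimator removes the loss. With one cycle, $K_{RSS}$ has the best possible guarantee over consistent rankings. With $m$ cycles, its loss is of the smallest possible order, up to a power of $\log\log m$. Section \ref{Sec4} evaluates the guarantee for an HIV study design, and Section \ref{Sec5} concludes.

\section{The empirical estimator}\label{Sec2}
Let $X_1,\ldots,X_n$ be a ranked set sample satisfying (\ref{cons}). Write $K=K(t)$, $\sigma^2=\mathbb{V}(t-X\mid X\leq t)$, $D_i=(t-X_i-K)\mathbb{I}(X_i\leq t)$, and
\[
p_i=\Prob(X_i\leq t),\qquad d_i=\E D_i,\qquad s_i=\E D_i^2.
\]
By consistency, $\sum p_i=nq$, $\sum d_i=0$ and $\sum s_i=nq\sigma^2$. Let $N_i$ be the count $N$ with observation $i$ left out, and $N_{ij}$ the count with $i$ and $j$ left out. The error $K_{RSS}-K$ equals $-K$ if $N=0$ and $\sum D_i/N$ otherwise. Squaring and using independence, we get
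\begin{equation}\label{mse}
\MSE(K_{RSS})=K^2\prod_i(1-p_i)+\sum_is_i\E(1+N_i)^{-2}+\sum_{i\neq j}d_id_j\E(2+N_{ij})^{-2}.
\end{equation}

As in \cite{Chao}, we express negative moments through generating functions. Put $\nu(y)=-\log(1-y)$ and $\omega(y)=(1-y)\nu(y)$. For $l\geq0$,
\begin{equation}\label{int}
\frac1{(1+l)^2}=\int_0^1\nu(y)(1-y)^l\,dy,\qquad \frac1{(2+l)^2}=\int_0^1\omega(y)(1-y)^l\,dy.
\end{equation}
The last sum in (\ref{mse}) has terms of both signs. The next lemma shows that its total is never positive.

\begin{lemma}\label{cross}
For all $p_1,\ldots,p_n\in[0,1]$ and all real $d_1,\ldots,d_n$ with sum zero,
\[
Q=\sum_{i\neq j}d_id_j\E(2+N_{ij})^{-2}\leq0.
\]
\end{lemma}

\begin{proof}
For $0\leq y<1$, let $G=\prod_l(1-p_ly)$, $c_i=1/(1-p_iy)$, $G_i=Gc_i$ and $G_{ij}=Gc_ic_j$. By (\ref{int}), $\E(2+N_{ij})^{-2}=\int_0^1\omega G_{ij}\,dy$. Since $c_i-1=p_iyc_i$,
\[
c_ic_j=(c_i+c_j-1)+p_ip_jy^2c_ic_j.
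\]
Since $\sum d_i=0$,
\[
\sum_{i\neq j}d_id_j(c_i+c_j-1)=-\sum_id_i^2(2c_i-1)=-\sum_id_i^2(1+p_iy)c_i.
\]
Therefore
\[
Q=\int_0^1\omega\Big\{y^2\sum_{i\neq j}d_id_jp_ip_jG_{ij}-\sum_id_i^2(1+p_iy)G_i\Big\}dy.
\]
Now use $d_id_j\leq(d_i^2+d_j^2)/2$ and $\sum_{j\neq i}p_jG_{ij}=-G_i'$, and integrate by parts. The function $y^2\omega$ vanishes at both ends, so
\begin{align*}
Q&\leq\sum_id_i^2\int_0^1\omega\{-p_iy^2G_i'-(1+p_iy)G_i\}\,dy\\
&=\sum_id_i^2\int_0^1G_i\{p_i(y^2\omega'+y\omega)-\omega\}\,dy.
\end{align*}
As $0\leq p_i\leq1$ and $\omega\geq0$, it is enough to show that $y^2\omega'\leq(1-y)\omega$. Note that $\omega'=1+\log(1-y)$, so $\omega$ is concave, and that $\omega(0)=0$. For $y\leq1/2$ this gives $y^2\omega'\leq y\omega\leq(1-y)\omega$. For $y\geq1-1/e$ we have $\omega'\leq0$. Between these points $\omega$ increases, and
\[
y^2\omega'\leq(1-1/e)^2(1-\log2)<\frac18<\frac{\log2}{2e}\leq(1-y)\omega. \qedhere
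\]
\end{proof}

For $q\leq p\leq\min(1,kq)$, put $p'=(kq-p)/(k-1)$ and, with independent binomial variables,
\begin{align}
\psi(p,q)&=\E\{1+\Bin(m-1,p)+\Bin(n-m,p')\}^{-2}\nonumber\\
&=\int_0^1\nu(y)(1-py)^{m-1}(1-p'y)^{n-m}\,dy.\label{psi}
\end{align}
SRS is the case in which every $F_{[r]}$ equals $F$, so (\ref{mse}) gives
\begin{equation}\label{srs}
\MSE(K_{SRS})=K^2(1-q)^n+nq\sigma^2\psi(q,q).
\end{equation}

In RSS, $N_i$ is stochastically smallest when $p_i$ equals $p=\max_rF_{[r]}(t)$. It is then the sum of a $\Bin(m-1,p)$ variable and $n-m$ further independent Bernoulli variables with average mean $p'$. By Theorem 3 of \cite{Hoeffding}, the expectation of a convex function of a sum of independent Bernoulli variables does not decrease when their means are all replaced by their average. Hence $\E(1+N_i)^{-2}\leq\psi(p,q)$ for every $i$. Also $\prod(1-p_i)\leq(1-q)^n$. Together with Lemma \ref{cross}, this yields
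\begin{equation}\label{upper}
\MSE(K_{RSS})\leq K^2(1-q)^n+nq\sigma^2\psi(p,q),\qquad p=\max_rF_{[r]}(t).
\end{equation}

\section{Comparisons}\label{Sec3}
The relative efficiency of an estimator $T$ of $K(t)$, based on the ranked set sample, is
\[
RE(T)=\MSE(K_{SRS})/\MSE(T).
\]
Both samples have size $n$, and the ratio is read as $\infty$ if $\MSE(T)=0$.

By a change of scale, we take $t=1$ in all proofs. Our examples are built from the distribution $F_{q,\theta}$ with masses
\[
q\theta,\quad q(1-\theta),\quad1-q\qquad\text{at the points}\qquad0,\quad1,\quad2,
\]
for which $K=\theta$. For $0<\eta<1/2$, \textit{smoothing} replaces the values $0,1,2$ by independent uniform variables on $[0,\eta]$, $[1-\eta,1]$ and $[2,2+\eta]$. It gives $F$ a density, preserves $q$ and consistency, and changes $K$ and (\ref{est}) by at most $\eta$.

A ranking rule is called \textit{coarse} if it depends on each value only through which of $[0,1/2)$, $[1/2,1]$ and $(1,\infty)$ contains it. For a coarse rule, smoothing the sample is the same as ranking smoothed units.

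\subsection{Comparisons for the empirical estimator}\label{Sec31}
The first theorem shows that (\ref{upper}) gives the exact worst case.

\begin{theorem}\label{exact}
Let $0<q<1$. The infimum of $RE(K_{RSS})$ over all $F$ with $F(t)=q$ and all consistent rankings is
\begin{equation}\label{inf}
\psi(q,q)\Big/\max_{q\leq p\leq\bar p}\psi(p,q),
\end{equation}
with $\bar p=\min(1,kq)$. If only ranking rules are allowed, it is (\ref{inf}) with $\bar p=1-(1-q)^k$. Both infima are less than one, and neither changes if $F$ is required to have a density.
\end{theorem}

\begin{proof}
Consistency gives $q\leq\max_rF_{[r]}(t)\leq\min(1,kq)$. Under a ranking rule, the measured value can be at most $t$ only if its set contains such a value, so $F_{[r]}(t)\leq1-(1-q)^k$. Thus (\ref{srs}) and (\ref{upper}) show that (\ref{inf}) is a lower bound.

Conversely, fix $p\in[q,\bar p]$, take $F=F_{q,\theta}$ and let $\theta\to0$. In the consistent class, let $F_{[1]}$ have masses $kq\theta$, $p-kq\theta$, $1-p$ at $0,1,2$, and let the other $F_{[r]}$ have masses $0$, $p'$, $1-p'$.

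In the class of ranking rules, use the following coarse rule. If the set contains values below $1/2$, one of them gets rank $1$. Otherwise, with probability $(p-q)/(\bar p-q)$, rank $1$ goes to a value not exceeding $1$, if there is one. All remaining ranks are assigned at random.

In both cases $F_{[1]}(1)\to p$ and $F_{[r]}(1)\to p'$ for $r\geq2$. The mass at $0$ is $kq\theta+O(\theta^2)$ for rank $1$ and $O(\theta^2)$ for the other ranks. As $K=\theta$, the same expansions hold for $s_i$, and $d_i=O(\theta)$. By (\ref{mse}) and (\ref{srs}),
\begin{equation}\label{rare}
\MSE(K_{RSS})=nq\theta\psi(p,q)+o(\theta),\quad\MSE(K_{SRS})=nq\theta\psi(q,q)+o(\theta).
\end{equation}
So the infimum is (\ref{inf}), and smoothing gives the statement about densities. Finally, $\bar p>q$, and by (\ref{psi}) the derivative of $\psi(p,q)$ in $p$ at $p=q$ is $\int_0^1\nu(y)y(1-qy)^{n-2}dy>0$. Hence (\ref{inf}) is less than one.
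\end{proof}

The loss has a simple cause. The ranking sends unusually early events to rank $1$, which is also the rank most likely to record any event by time $t$. An early event is therefore averaged with fewer other events than it would be in SRS.

To obtain bounds that are free of $q$, define
\[
\rho_l=\E\{1+\Bin(l-1,1/l)\}^{-2},\qquad\rho=\frac1e\sum_{j=1}^\infty\frac1{j\cdot j!}=0.4848\ldots.
\]
For example, $\rho_2=5/8$ and $\rho_3=46/81$.

\begin{theorem}\label{univ}
For every $F$, every $t$ with $F(t)>0$ and every consistent ranking,
\[
RE(K_{RSS})\geq\max\{\rho,\sqrt{1-1/m}\}.
\]
More precisely:
\begin{itemize}
\item[(a)] If $m=1$, the infimum of $RE(K_{RSS})$ is $\rho_k$. Moreover, $\rho_k>\rho$ and $\rho_k\to\rho$ as $k\to\infty$.
\item[(b)] If $m\geq2$, then $RE(K_{RSS})\geq(1-1/n)^{n-1}/(1-1/m)^{m-1}$. For fixed $k$, this bound is $1-(k-1)/(2n)+O(n^{-2})$.
\item[(c)] For fixed $k$ and perfect ranking, the infimum over $F$ with a density is at most $1-\kappa(k-1)/n+O(n^{-2})$, where $\kappa=0.4244\ldots$.
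\end{itemize}
\end{theorem}

\begin{proof}
By (\ref{srs}) and (\ref{upper}), for the lower bounds it suffices to bound $\psi(q,q)/\psi(p,q)$.

(a) Let $U$ and $V$ be independent random subsets of $\{1,\ldots,k-1\}$ that contain each element independently with probabilities $1/k$ and $p'$, respectively. Each element lies in $U\cup V$ with probability $\{1+(k-1)p'\}/k\geq q$. Since $1+|U\cup V|\leq(1+|U|)(1+|V|)$,
\[
\psi(q,q)\geq\E(1+|U\cup V|)^{-2}\geq\rho_k\psi(p,q).
\]
Equality holds for $q=1/k$ and $p=1$, so the infimum is $\rho_k$ by Theorem \ref{exact}. By (\ref{int}), $\rho_k=\int_0^1\nu(y)(1-y/k)^{k-1}dy$ and $\rho=\int_0^1\nu(y)e^{-y}dy$. The remaining claims follow from dominated convergence and from $(1-y/k)^{k-1}\geq(1-1/k)^{(k-1)y}>e^{-y}$ for $0<y\leq1$.

(b) Take $m-1$ copies of $m(1-py)/(m-1)$ and $n-m$ copies of $1-p'y$. These $n-1$ numbers have sum $n(1-qy)$. By the arithmetic--geometric mean inequality,
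\[
(1-py)^{m-1}(1-p'y)^{n-m}\leq\frac{(1-1/m)^{m-1}}{(1-1/n)^{n-1}}\,(1-qy)^{n-1}.
\]
Integration against $\nu$ proves (b). The inequalities $(1-1/n)^{n-1}\geq e^{-1}\geq(1-1/m)^{m-1/2}$ show that the bound is at least $\sqrt{1-1/m}$, which exceeds $\rho$ for $m\geq2$. With (a), this proves the first assertion of the theorem.

(c) Take $F_{q,\theta}$ with $q=1/n$, and let observation $1$ have rank $1$. Under perfect ranking the mass at $0$ is again $kq\theta+O(\theta^2)$ for rank $1$ and $O(\theta^2)$ for the other ranks. As in (\ref{rare}), $1/RE(K_{RSS})\to\E(1+N_1)^{-2}/\psi(q,q)$ when $\theta\to0$.

We have $\sum p_i=1$, with $p_i=k/n+O(n^{-2})$ for rank $1$ and $p_i=O(n^{-2})$ otherwise. Hence, uniformly in $y\in[0,1]$,
\[
\sum_{i\neq1}\log(1-p_iy)-(n-1)\log(1-y/n)=\frac{k-1}n\Big(y-\frac{y^2}2\Big)+O(n^{-2}).
\]
By (\ref{int}), the limit of $1/RE(K_{RSS})$ is $1+\kappa(k-1)/n+O(n^{-2})$, where
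\[
\kappa=\frac1\rho\int_0^1\nu(y)e^{-y}\Big(y-\frac{y^2}2\Big)dy=\frac12-\frac1{2e\rho}\sum_{j=0}^\infty\frac1{j!(j+3)^2}=0.4244\ldots.
\]
Smoothing the units moves each order statistic by at most $\eta$, so $F$ may be taken to have a density.
\end{proof}

The extremal model in (a) is a stratified sample and does not come from a ranking rule, but ranking rules can lose almost as much. With $m=1$, $q=2/k$ and $p=1-(1-q)^k$, the rule in the proof of Theorem \ref{exact} gives
\[
\lim_{k\to\infty}\lim_{\theta\to0}RE(K_{RSS})=\frac{\int_0^1\nu(y)e^{-2y}dy}{\int_0^1\nu(y)e^{-(1+e^{-2})y}dy}=0.564\ldots.
\]
This loss does not depend on the value given to (\ref{est}) when $N=0$. If both errors are computed conditionally on $N>0$, the limit is still below $0.565/(1-e^{-2})<0.66$.

\subsection{Comparisons for arbitrary estimators}\label{Sec32}
We now let $T$ be any estimator. It may use the judgement ranks and may depend on $t$, $m$ and $k$. With $t=1$ we may assume that $0\leq T\leq1$, since truncation does not increase the error.

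For $x\in\{0,1,2\}^n$, let $x^\eta$ be its smoothed version. Fix a sequence $\eta\to0$ along which $\E T(x^\eta)$ converges for each of the finitely many $x$, and call the limit $T^*(x)$. Consider any consistent model on $\{0,1,2\}$, and let $\MSE_\eta$ refer to its smoothed version. By Jensen's inequality,
\begin{equation}\label{jensen}
\liminf_{\eta\to0}\MSE_\eta(T)\geq\MSE(T^*),\qquad\text{while}\quad\MSE_\eta(K_{SRS})\to\MSE(K_{SRS}).
\end{equation}
Thus a guarantee for $T$ over densities passes to $T^*$ on three points, both for consistent rankings and for coarse rules.

Let $A$ and $B$ be the numbers of coordinates of $x$ equal to $0$ and to $1$. Then $N=A+B$, and $K_{RSS}(x)=A/N$ if $N>0$. We call $x$ \textit{mixed} if $A\geq1$ and $B\geq1$. The proofs below first determine $T^*$ on unmixed samples. Where mixed samples matter, they are then handled with the prior $d\theta/\{\theta(1-\theta)\}$ or a discrete version of it. This order of argument is borrowed from the stepwise Bayes proofs of admissibility of \cite{Johnson} and \cite{Meeden}.

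\begin{lemma}\label{pin}
Consider a ranking rule that, with probability $\alpha_0>0$, ranks the set at random regardless of its values. Suppose that under this rule $\MSE(T)\leq C\,\MSE(K_{SRS})$ for every $F$ with a density, where $C<\infty$. Then, for every unmixed $x$,
\[
\E\{T(x^\eta)-K_{RSS}(x)\}^2\to0,\qquad\text{and so}\quad T^*(x)=K_{RSS}(x).
\]
\end{lemma}

\begin{proof}
The law of the ranked set sample is at least $\alpha_0^n$ times the law of a simple random sample. For the smoothed version of $F_{1/2,0}$, both $K$ and $\MSE(K_{SRS})$ tend to zero. Hence $\E\,T(x^\eta)^2\to0$ whenever $A=0$.

For the smoothed version of $F_{1-\delta,1}$, we have $K\to1$ and $\MSE(K_{SRS})\to\delta^n$. If $A\geq1$ and $B=0$, it follows that
\[
\alpha_0^n(1-\delta)^A\delta^{n-A}\limsup_{\eta\to0}\E\{T(x^\eta)-1\}^2\leq C\delta^n.
\]
Letting $\delta\to0$ completes the proof.
\end{proof}

The next theorem shows that the constant $\rho$ of Theorem \ref{univ} cannot be improved by changing the estimator.

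\begin{theorem}\label{one}
Let $m=1$. For every estimator $T$, the infimum of $RE(T)$ over $F$ with a density and consistent rankings is at most $\rho_k$. Thus $K_{RSS}$ maximizes this infimum. If only ranking rules are allowed, the infimum is at most
\[
\rho_k\Big\{1-\frac{(1-1/k)^k}{k-1}\Big\}^{-(k-1)},
\]
which tends to $\rho e^{1/e}=0.7004\ldots$ as $k\to\infty$.
\end{theorem}

\begin{proof}
Suppose that $\MSE(T)\leq C\,\MSE(K_{SRS})$ throughout the class. Both classes contain random ranking, so Lemma \ref{pin} gives $T^*(0,2,\ldots,2)=1$, where the first coordinate has rank $1$.

Use the models in the proof of Theorem \ref{exact} with $q=1/k$ and $p=\bar p$. The sample $(0,2,\ldots,2)$ has probability $\theta(1-p')^{k-1}+o(\theta)$, and the squared error of $T^*$ there is $(1-\theta)^2$. By (\ref{rare}), $\MSE(K_{SRS})=\theta\rho_k+o(\theta)$. Now (\ref{jensen}) gives $C\geq(1-p')^{k-1}/\rho_k$. In the first class $p'=0$, and in the second $p'=(1-1/k)^k/(k-1)$.
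\end{proof}

Some loss remains for any number of cycles. This is so even if $F(t)$ is known, or if the ranking is known to follow the fraction of random ranking model used by \cite{Z21}.

\begin{theorem}\label{none}
Let $m\geq1$ and $k\geq2$, and let $T$ be any estimator.
\begin{itemize}
\item[(a)] For every $0<q<1$ there are a ranking rule and an $F$ with a density and with $F(t)=q$ for which $RE(T)<1$.
\item[(b)] Let $0<\alpha<1$, and let each set be ranked perfectly with probability $\alpha$ and at random otherwise. Then $RE(T)<1$ for some $F$ with a density.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Suppose not. By (\ref{jensen}), $\MSE(T^*)\leq\MSE(K_{SRS})$ for every $F_{q,\theta}$ and every coarse rule. Consider random ranking first. The case $\theta=0$ forces $T^*=0$ when $A=0$. At $\theta=1$, the sample $(2,\ldots,2)$ already uses up the permitted error $(1-q)^n$, so $T^*=1$ when $A\geq1$ and $B=0$. Hence, for $0<\theta<1$,
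\[
\sum_{x\text{ mixed}}q^N(1-q)^{n-N}\theta^A(1-\theta)^B\{(T^*(x)-\theta)^2-(A/N-\theta)^2\}\leq0.
\]
Divide by $\theta(1-\theta)$ and integrate. The beta distribution with parameters $A,B$ has mean $A/N$, so the result is a combination of the numbers $(T^*(x)-A/N)^2$ with positive coefficients. Thus $T^*=K_{RSS}$ on $\{0,1,2\}^n$. But the proof of Theorem \ref{exact} gives a coarse rule and a $\theta$ with $RE(K_{RSS})<1$, a contradiction.

(b) Suppose not, so that Lemma \ref{pin} applies with $C=1$. Put $z_i=k-1$ if observation $i$ has rank $1$, and $z_i=-1$ otherwise. Then
\begin{equation}\label{z}
\sum z_i=0,\qquad\sum z_i^2=n(k-1).
\end{equation}
Under $F_{q,1/2}$ with $q\to0$, observation $i$ takes each of the values $0$ and $1$ with probability $q(1+\alpha z_i)/2+O(q^2)$. Therefore
\[
\Prob(\text{mixed})=\E(AB)+O(q^3)=\frac{q^2}4\{n(n-1)-\alpha^2n(k-1)\}+O(q^3).
\]
The squared error of (\ref{est}) is $1/4$ on unmixed samples and $0$ on mixed samples with $N=2$. Taking $\alpha=0$ thus gives $\MSE(K_{SRS})=1/4-n(n-1)q^2/16+O(q^3)$.

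Now smooth the units. By (\ref{cons}), the law of the ranked set sample is at most $k^n$ times that of a simple random sample. Hence Lemma \ref{pin} shows that the lower limit of $\MSE(T)$ as $\eta\to0$ is at least $\{1-\Prob(\text{mixed})\}/4$. This exceeds $\MSE(K_{SRS})$ by $\alpha^2n(k-1)q^2/16+O(q^3)$, which is positive for small $q$, a contradiction.
\end{proof}

By Theorem \ref{univ}, $K_{RSS}$ loses at most $1/m$ in efficiency. The last theorem shows that nearly this much must be lost.

\begin{theorem}\label{rate}
There is an absolute constant $c>0$ with the following property. For all $m\geq1$, $k\geq2$ and $t>0$ there is a ranking rule under which every estimator $T$, even one designed for that rule, satisfies
\[
\inf_FRE(T)\leq1-\frac{c}{m\{\log\log(m+2)\}^6},
\]
where the infimum is over $F$ with a density and with $F(t)>0$.
\end{theorem}

\begin{proof}
All implied constants in this proof are absolute.

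\textit{Step 1: the prior.} Let $J=2+\lfloor\log_2m\rfloor$, so that $J!\geq m$ and $J^2=O(m)$. Let $\theta_j$ and $\gamma_j>0$ be the nodes and weights of the $J$-point Gauss--Legendre rule on $[0,1]$. This rule is symmetric about $1/2$ and exact for polynomials of degree at most $2J-1$. Its nodes are the zeros of the shifted Legendre polynomial $P$ of degree $J$, which satisfies $P(0)=1$, $|P|\leq1$ and $|P'|\leq J(J+1)$ on $[0,1]$ \citep{Szego}. Put
\[
\pi_j=\frac{\gamma_j}{\theta_j(1-\theta_j)},\qquad H=\sum_j\pi_j\geq4.
\]
Applying the rule to the polynomial $\{1-P(\theta)\}/\theta$, we get
\begin{equation}\label{H}
H=2\sum_j\frac{\gamma_j}{\theta_j}\leq2\int_0^1\min\Big\{J(J+1),\frac2\theta\Big\}d\theta\leq4+8\log J=O(\log\log(m+2)).
\end{equation}

\textit{Step 2: the ranking rule.} Let $a=1/(8H)$ and $q=\lambda/n$, where $0<\lambda\leq1/4$ will be chosen in Step 5 as a function of $m$ alone. Suppose that a set contains exactly one value not exceeding $1$. That unit is singled out and given rank $1$ with probability $a(1-q)^{1-k}$ if its value is below $1/2$, and with probability $\frac12(1-q)^{1-k}$ otherwise. All ranks not assigned in this way are assigned at random.

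Both probabilities are at most $2/3$, since $(1-q)^{k-1}\geq1-\lambda$. So the rule is coarse, and it has the form required in Lemma \ref{pin} with $\alpha_0=1/3$. Under $F_{q,\theta}$, with $z_i$ as in (\ref{z}),
\begin{equation}\label{model}
\Prob_\theta(X_i=0)=q\theta(1+az_i),\qquad\Prob_\theta(X_i=1)=q(1-\theta)(1+z_i/2).
\end{equation}
In particular, $p_i\leq kq=\lambda/m$ and $\sum p_i=\lambda$, and hence
\begin{equation}\label{tail}
\Prob_\theta(N\geq l)\leq\lambda^l/l!.
\end{equation}

\textit{Step 3: the average excess of $K_{RSS}$.} For polynomials in $u,v$, let $\|\cdot\|$ be the sum of the absolute values of the coefficients; this norm is submultiplicative. Let $\Lambda$ be the linear functional that maps $u^Av^B$ to $\{A/(A+B)-\theta\}^2$, with $0/0=0$. Then $|\Lambda f|\leq\|f\|$. Put
\[
g=1-q+q\theta u+q(1-\theta)v,\qquad h=a\theta(1-u)+\tfrac12(1-\theta)(1-v).
\]
We have $\|g\|=1$, $\|h\|\leq1$ and $\|g^{n-2}-1\|\leq2\lambda$. By (\ref{model}), the generating function of $(A,B)$ is
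\[
\prod_i(g-z_iqh)=\sum_{l=0}^ne_l(-qh)^lg^{n-l},
\]
where $e_l$ is the $l$th elementary symmetric function of the $z_i$. Applying $\Lambda$ gives $\MSE_\theta(K_{RSS})$, and the term $l=0$ gives $\MSE_\theta(K_{SRS})$. By (\ref{z}), $e_1=0$ and $e_2q^2=-\beta$, where
\[
\beta=\frac{(k-1)\lambda^2}{2n}\in\Big[\frac{\lambda^2}{4m},\frac{\lambda^2}{2m}\Big].
\]
Since $|\sum_iz_i^l|\leq mk^l$, the series $\sum e_ls^l=\exp\{\sum_i\log(1+z_is)\}$ is dominated, coefficient by coefficient, by $\exp\{m\sum_{l\geq2}(ks)^l/l\}$. Therefore
\[
\sum_{l\geq3}|e_l|q^l\leq\exp\Big\{m\sum_{l\geq2}\frac{(\lambda/m)^l}l\Big\}-1-\frac{\lambda^2}{2m}=O(\lambda^3/m^2).
\]
Directly from its definition, $\Lambda$ maps $(1-u)^2$, $(1-u)(1-v)$ and $(1-v)^2$ to $2\theta-1$, $\theta-3/4$ and $0$. Thus, uniformly in $\theta$,
\begin{align*}
&\MSE_\theta(K_{RSS})-\MSE_\theta(K_{SRS})=-\beta\Lambda(h^2)+O(\lambda^3/m)\\
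&\qquad=\beta\{a^2\theta^2(1-2\theta)+a\theta(1-\theta)(3/4-\theta)\}+O(\lambda^3/m).
\end{align*}
Now $\sum\gamma_j(3/4-\theta_j)=1/4$ and $a/4-a^2H=1/(64H)$. It follows that
\begin{equation}\label{excess}
\sum_j\pi_j\{\MSE_{\theta_j}(K_{RSS})-\MSE_{\theta_j}(K_{SRS})\}\geq\frac{\lambda^2}{256mH}-O\Big(\frac{H\lambda^3}m\Big).
\end{equation}

\textit{Step 4: no estimator recovers this excess.} Suppose that under our rule $\MSE(T)\leq C\,\MSE(K_{SRS})$ for all $F$ with a density, with $C<\infty$. If there is no such $C$, the infimum in the theorem is zero. We claim that
\begin{equation}\label{bayes}
\sum_j\pi_j\{\MSE_{\theta_j}(T^*)-\MSE_{\theta_j}(K_{RSS})\}\geq-O(H\lambda^3/m).
\end{equation}
Unmixed samples contribute zero to the left side, by Lemma \ref{pin}. By (\ref{tail}), mixed samples with $N>J$ contribute at least $-H\lambda^{J+1}/(J+1)!\geq-H\lambda^3/m$.

Let $x$ be mixed with $N\leq J$. As a function of $\theta$, $\Prob_\theta(x)$ is proportional to $\theta^A(1-\theta)^B\varphi(\theta)$, where
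\[
\varphi(\theta)=\prod_{i:x_i=2}(1-p_i),\qquad p_i=q+qz_i\{a\theta+(1-\theta)/2\}.
\]
Using $\sum z_i=0$ and $q|z_i|\leq\lambda/m$, we find
\[
|(\log\varphi)'|\leq\frac12\Big|\sum_{i:x_i=2}\frac{qz_i}{1-p_i}\Big|
=\frac12\Big|\sum_{i:x_i=2}\frac{qz_ip_i}{1-p_i}-\sum_{i:x_i\neq2}qz_i\Big|
\leq\frac{\lambda(2\lambda+J)}{2m}\leq\frac{J\lambda}m.
\]
Put $M(x)=\sum_j\pi_j\Prob_{\theta_j}(x)$, and let
\[
\bar\theta(x)=\frac{\sum_j\gamma_j\theta_j^{A}(1-\theta_j)^{B-1}\varphi(\theta_j)}{\sum_j\gamma_j\theta_j^{A-1}(1-\theta_j)^{B-1}\varphi(\theta_j)}
\]
be the posterior mean. If $\varphi$ were constant, both sums would be exact quadratures of beta integrals, and the ratio would be $A/N$. So $\bar\theta(x)$ is within a factor $e^{J\lambda/m}$ of $A/N$, and $|\bar\theta(x)-A/N|=O(J\lambda/m)$. The contribution of $x$ to (\ref{bayes}) is therefore
\[
M(x)\big[\{T^*(x)-\bar\theta(x)\}^2-\{A/N-\bar\theta(x)\}^2\big]\geq-M(x)\,O(J^2\lambda^2/m^2).
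\]
By (\ref{tail}), the sum of $M(x)$ over mixed $x$ is at most $H\lambda^2/2$. Since $J^2=O(m)$, this proves (\ref{bayes}).

\textit{Step 5: the choice of $\lambda$.} Adding (\ref{excess}) and (\ref{bayes}) and using (\ref{jensen}), we obtain, with an absolute constant $C_0\geq1$,
\[
(C-1)\sum_j\pi_j\MSE_{\theta_j}(K_{SRS})\geq\frac{\lambda^2}{256mH}-\frac{C_0H\lambda^3}m.
\]
Choose $\lambda=1/(512C_0H^2)$. The right side is then $\lambda^2/(512mH)$, and the sum on the left is at most $H$. Hence $C\geq1+\Delta$, where $\Delta=1/(512^3C_0^2mH^6)\leq1$. So $\inf_FRE(T)\leq1/(1+\Delta)\leq1-\Delta/2$, and (\ref{H}) completes the proof.
\end{proof}

\section{Guaranteed efficiency in an HIV study}\label{Sec4}
\cite{Z21} proposed $K_{RSS}$ for estimating the time between HIV infection and diagnosis, and illustrated it with $k=5$ and $m=6$. In such a study neither the distribution of infection times nor the behaviour of the ranker is known, so a guarantee that depends on neither is useful.

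Table \ref{tab} brackets the worst-case efficiency for that design and for three other designs from their simulations. The lower bound is Theorem \ref{univ}(b). The upper bound $\rho_n/\rho_m$ follows from Theorem \ref{exact} with $q=1/n$ and $p=1/m$. For the HIV design, the mean square error of $K_{RSS}$ never exceeds that of $K_{SRS}$ by more than $7.5\%$, and an excess of $6\%$ is possible under consistent ranking.

\begin{table}[h]
\centering
\caption{Bounds on the infimum of $RE(K_{RSS})$ over all $F$ and all consistent rankings, rounded outwards.}\label{tab}
\begin{tabular}{|ccccc|}
\hline
$n$&$k$&$m$&Lower bound&Upper bound\\ \hline
15&5&3&0.856&0.879\\
15&3&5&0.929&0.941\\
30&5&6&0.930&0.942\\
30&3&10&0.965&0.971\\ \hline
\end{tabular}
\end{table}

\section{Conclusion}\label{Sec5}
For the population mean, balanced RSS with consistent ranking is never worse than SRS. We have shown that for the MPL this fails at every sample size, whatever estimator is used. There is no conflict with the asymptotic theorem of \cite{Z21}, because the unfavourable distributions change with $n$. The loss of their estimator is nevertheless small. Its mean square error is at most $1/\rho=2.06\ldots$ times that of $K_{SRS}$, and at most $\sqrt{m/(m-1)}$ times for $m\geq2$. The proofs of these two bounds use only square integrability of the quantity being averaged, so they also hold for the mean residual life when the variance is finite.

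Some questions remain open. The best guarantee over all estimators has been found exactly only for one cycle and consistent rankings. For general $m$, Theorems \ref{univ} and \ref{rate} leave a gap of a power of $\log\log m$. Finally, the results of Section \ref{Sec32} concern the unconditional mean square error with the convention in (\ref{est}), and they do not cover a ranking that is known to be perfect.

\end{document}
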